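\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,times,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\sd}{\mathtt{sd}}
\newcommand{\LR}{\mathtt{LR}}
\newcommand{\an}{\mathrm{a}}
\newcommand{\ant}{\mathrm{ant}}
\newcommand{\simp}{\mathrm{simp}}
\newcommand{\rH}{\widetilde{H}}

\title{Polylogarithmic spherical dimension at constant VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

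\begin{document}
\maketitle

\begin{abstract}
Chornomaz, Moran, and Waknine proved that a class of small VC dimension and spherical dimension $n$ is essentially the same thing as a disambiguation, of small VC dimension, of the linear classifiers on the $n$-sphere with some margin parameter $\varepsilon>0$. Their theorem controls neither $\varepsilon$ nor the size of the class. We give bounds on both. For every $\eta>0$ we construct disambiguations of constant VC dimension with $\varepsilon=2^{-n^{1+\eta}}$. They yield classes on $N$ points with constant VC dimension and spherical dimension at least $(\log N)^{1/2-\eta}$. Together with a known upper bound, this shows that for every large fixed VC dimension the largest spherical dimension on $N$ points is $(\log N)^{\Theta(1)}$, and so is the largest list replicability number.

Classes of bounded Helly number behave very differently. For them we prove that the spherical dimension is $O(\VC\cdot\VC^*\cdot\log\log N)$. Hence a disambiguation whose VC dimension and Helly number are both bounded needs $\varepsilon$ to be doubly exponentially small.
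\end{abstract}

\section{Introduction}\label{sec-intro}

The VC dimension of a concept class $\H\subseteq\{-,+\}^X$ measures its richness by the largest set on which all labelings occur. In the space of distributions realizable by $\H$, such a set spans a sphere, on which flipping the labels acts as the antipodal map. Chornomaz, Moran, and Waknine~\cite{CMW} proposed to take all antipodal spheres in this space into account, whether or not they come from shattered sets. Write $\Delta_\H$ for the space of realizable distributions, $-\mu$ for the distribution $\mu$ with flipped labels, and $\Delta^\ant_\H=\Delta_\H\cap-\Delta_\H$.

\begin{definition}[Spherical dimension, \cite{CMW}]
For a class $\H$ on a finite domain, $\sd(\H)$ is the largest $n$ for which there is a continuous map $f\colon\Sph^n\to\Delta^\ant_\H$ with $f(-u)=-f(u)$ for all $u$.
\end{definition}

The main theorem of~\cite{CMW} ties this parameter to linear classifiers with margin. For $0<\varepsilon<\pi/2$, the partial class $\LL_{n,\varepsilon}$ on $\Sph^n$ has one concept for each $u\in\Sph^n$. This concept is $+$ within angle $\varepsilon$ of $u$, is $-$ within angle $\varepsilon$ of $-u$, and is undefined elsewhere. A total class \emph{disambiguates} $\LL_{n,\varepsilon}$ if it contains an extension of each of these concepts; the task gets harder as $\varepsilon$ grows. Theorem~1 of~\cite{CMW} says that for all $a,b,n$ the following are equivalent (the variants $\sd_\simp\le\sd$ and $\VC^{*\an}\geq \VC^*$ are recalled in Section~\ref{sec-prelim}):
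\begin{itemize}
\item some class has $\VC\le a$, $\VC^{*\an}\le b$, and $\sd_\simp\ge n$;
\item for some $\varepsilon>0$, some disambiguation of $\LL_{n,\varepsilon}$ has $\VC\le a$ and $\VC^{*\an}\le b$.
\end{itemize}
Each statement leaves one quantity free: the size of the domain in the first, and $\varepsilon$ in the second. This paper is about these two quantities.

\subsection*{How large the spherical dimension can be}

\subsubsection*{Disambiguations of linear classifiers with margin}

Alon, Hanneke, Holzman, and Moran~\cite{AHHM} asked whether linear classifiers with margin have disambiguations whose complexity does not depend on $n$. For fixed $\varepsilon$ they do not. This was shown for the Littlestone dimension by Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT}, and for the VC dimension by Bourneuf, Kiladjian, and Thomass\'e~\cite{BKT}. So if the VC dimension is to stay bounded, $\varepsilon$ has to tend to $0$ with $n$. Our main result is that a decay barely faster than exponential is enough.

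\begin{theorem}[Disambiguations with an explicit margin]\label{th-main}
For every $0<\eta<1/2$ there is $d=d(\eta)$ such that, for all sufficiently large $n$, both of the following exist:
\begin{itemize}
\item a class on at most $2^{2n^{2+\eta}}$ points with $\VC\le d$, $\VC^{*\an}\le d$, and $\sd_\simp\ge n$;
\item a disambiguation of $\LL_{n,\varepsilon}$, for $\varepsilon=2^{-n^{1+\eta}}$, with $\VC\le d$ and $\VC^{*\an}\le d$.
\end{itemize}
\end{theorem}

In particular, no function of $\VC$ bounds $\sd$, contrary to the conjectures in~\cite{CMW} (see also Question~9 in~\cite{FHV}). The point of the theorem, however, is the rate, and for the size of the domain this rate is optimal up to the power of $n$ in the exponent.

\subsubsection*{Growth with the domain, and list replicability}

Let $\sd(d,N)$ and $\LR(d,N)$ be the largest spherical dimension and the largest list replicability number of a class of VC dimension at most $d$ on at most $N$ points. Frick, Hosseini, and Vasileuski~\cite[Proposition~8]{FHV} found spheres of polylogarithmic dimension in \emph{partial} classes of constant VC dimension. For total classes, Zhang~\cite{Zhang} proved an upper bound that gives $\LR(d,N)=O(d\log^2N)$. Theorem~\ref{th-main} shows that a power of $\log N$ is unavoidable in such a bound, even for total classes of constant VC dimension.

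\begin{corollary}\label{cor-growth}
For every $0<\eta<1/2$, every $d\ge d(\eta)$, and all sufficiently large $N$,
\[
(\log N)^{1/2-\eta}\;\le\;\sd(d,N)\;\le\;2\,\LR(d,N)\;\le\;O(d\log^2N).
\]
\end{corollary}

\subsection*{When the spherical dimension is small}

The strongest conjecture of~\cite{CMW} is that $\sd$ is at most $\VC\cdot\VC^*$, up to logarithmic factors. It comes close to being true under one further assumption. The \emph{Helly number} of $\H$ is the least $\kappa$ such that a finite set of labeled examples is realizable whenever all its subsets of size at most $\kappa$ are. Under the name dual Helly number, it is the central parameter in the study of optimal proper learning in~\cite{BHMZ}.

\begin{theorem}[Classes of bounded Helly number]\label{th-helly}
There is an absolute constant $C$ such that the following hold for all $a,b\ge1$ and $\kappa\ge2$.
\begin{itemize}
\item A class on $N\ge2$ points with $\VC\le a$, $\VC^*\le b$, and Helly number at most $\kappa$ has
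\[\sd\le C\kappa ab\log(\kappa\log N).\]
\item If $\LL_{n,\varepsilon}$ has a disambiguation with $\VC\le a$, $\VC^*\le b$, and Helly number at most $\kappa$, then
\[\log(8/\varepsilon)\ge \frac{2^{n/(C\kappa ab)}}{\kappa(n+1)}.\]
\end{itemize}
\end{theorem}

Thus, at a large constant VC dimension, bounding the Helly number turns both $1/\varepsilon$ and the size of the domain from singly exponential into at least doubly exponential. By Theorem~\ref{th-main}, the dependence on $\kappa$ cannot be dropped.

Some gaps remain. Our constant $d(\eta)$ is large, and we have not tried to minimize it. We do not determine the exponent in Corollary~\ref{cor-growth}, and we do not prove that the value of $\varepsilon$ in Theorem~\ref{th-main} is nearly the best possible.

\begin{question}
Is $\sd(d,N)\le(\log N)^{1/2+o(1)}$ for every fixed $d$? Does a disambiguation of $\LL_{n,\varepsilon}$ of bounded VC dimension require $\varepsilon\le2^{-n^{1-o(1)}}$?
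\end{question}
By Lemma~\ref{lem-net} below, a positive answer to the first question implies one to the second.

\subsection*{Paper overview}
Section~\ref{sec-prelim} collects definitions and the known results that we use. Section~\ref{sec-covers} constructs a cover of Euclidean space by small sets, which is the source of Theorem~\ref{th-main}. Section~\ref{sec-applications} derives the results stated above. The two longer arguments are in the appendices: Appendix~\ref{sec-cover-proofs} bounds the VC dimension of the cover, and Appendix~\ref{sec-helly-proofs} proves the homological bound behind Theorem~\ref{th-helly}.

\section{Preliminaries}\label{sec-prelim}
We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. The norm $\|\cdot\|$ on $\R^m$ is the $\ell_\infty$ norm. Distances on $\Sph^n$ are angles.

\subsection{Learning theory toolbox}
An \emph{example} is a pair $(x,y)\in X\times\{-,+\}$. A concept $h$ is \emph{consistent} with it if $h(x)=y$, and \emph{errs} on it otherwise. A set of examples is \emph{realizable} if one concept of the class is consistent with all of them. The \emph{trace} of a set $U$ on a set $Z$ is $U\cap Z$. By the Sauer--Shelah--Perles lemma, a family of VC dimension at most $d$ has at most $(k+1)^d$ traces on $k$ points. This applies to the open homogeneous halfspaces of $\R^d$.

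The dual VC dimension $\VC^*$ is obtained by exchanging the roles of points and concepts. In its antipodal version $\VC^{*\an}$, only one of each two opposite patterns is required to occur. We use Assouad's bounds, in the form given in~\cite{CMW}:
\begin{equation}\label{eq-assouad}
\lfloor\log\VC\rfloor\le\VC^*\le\VC^{*\an}\le2^{\VC+1}-1.
\end{equation}

\begin{theorem}[Haussler~\cite{Haussler}]\label{th-haussler}
Let $0<\gamma\le1$. If a family of subsets of a finite probability space has VC dimension at most $d$, and the symmetric difference of any two members has probability greater than $\gamma$, then the family has at most $e(d+1)(2e/\gamma)^d$ members.
\end{theorem}

For the definition of the list replicability number $\LR$ see~\cite{CMW}. We need two facts about it. First, $\sd(\H)\le2\LR(\H)-3$ whenever $\sd(\H)\ge1$~\cite[Section~4.3]{CMW}. Second, $\LR(\H)\le805\ln(2|\H|)\ln(2N)$ for every nonempty class on $N$ points~\cite[Theorem~1.1]{Zhang}.

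\subsection{Topological toolbox}
For a finite domain, $\Delta_\H$ is the simplicial complex of realizable sets of examples. If in the definition of $\sd$ one requires $f$ to be simplicial on some antipodally symmetric triangulation of $\Sph^n$, one obtains $\sd_\simp$.

Fix a field, and let $\rH_t$ denote reduced homology over it; the complex $\{\emptyset\}$ has $\rH_{-1}\ne0$. A complex is \emph{$\ell$-Leray} if all its induced subcomplexes have $\rH_t=0$ for all $t\ge\ell$.

\begin{theorem}[Kalai and Meshulam~\cite{KM}]\label{th-km}
The intersection of an $\ell_1$-Leray complex and an $\ell_2$-Leray complex on the same finite vertex set is $(\ell_1+\ell_2)$-Leray.
\end{theorem}

We also use the nerve theorem in the following form: the nerve of a finite cover of a simplex by relatively open convex sets is contractible.

\section{Covers of bounded VC dimension}\label{sec-covers}

The balls of $\R^m$ have VC dimension linear in $m$. We show that they can be approximated, within a factor $2^{m^{1+\eta}}$ in the radius, by sets whose VC dimension does not depend on $m$.

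\begin{theorem}\label{th-cover}
For all integers $K\ge5$ and $m\ge1$ there are sets $U_u\subseteq\R^m$, one for each $u\in\R^m$, and a number $\rho>0$ with
$\log(1/\rho)=O_K\bigl(m^{1+8/(K-4)}\log(2m)\bigr)$, such that:
\begin{enumerate}
\item $\{x:\|x-u\|<\rho\}\subseteq U_u\subseteq\{x:\|x-u\|<1\}$ for every $u$;
\item the sets $U_u$ have at most $(k+1)^{32K+16}$ traces on any $k$ points.
\end{enumerate}
\end{theorem}

Here is the idea. Every point gets a color, and every color has its own grid at each of many scales. For each color, $U_u$ takes the points of that color in one grid cell around $u$, and different colors use different scales. The scale of a color cannot be fixed in advance, since $u$ may lie near a wall of that grid. So we fix it only roughly, up to a block of consecutive scales. The block is given by an inner product of two vectors of bounded dimension, one attached to $u$ and one to the color. A trace of $U_u$ is then decided by halfspaces, except where there are ties, and the vectors are chosen so that many ties rarely occur together.

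Several ingredients are classical. Diagonally shifted grids go back to the Kolmogorov superposition theorem and to Ostrand~\cite{Ostrand}. Choosing a threshold that stays away from all relevant values is familiar from replicable learning~\cite{ILPS}. The vectors form a subspace evasive set, as in the lower bounds for point--hyperplane incidences~\cite{BCV,ST}.

\subsection{Parameters and evasive vectors}
Put
\[
Q=\bigl\lfloor(8Km)^{2/(K-4)}\bigr\rfloor+1,\quad M=Q^K,\quad B=4KQ^2,\quad S=2mB,\quad L=2SB,\quad T=4K+3.
\]
The choice of $Q$ gives
\begin{equation}\label{eq-M}
S\le mL=(8Km)^2Q^4<M.
\end{equation}

\begin{lemma}\label{lem-evasive}
There are $v_1,\dots,v_M\in[Q]^{4K}$ such that for any $I,J\subseteq[M]$ of size $T$ there are $\lambda,\lambda'\in I$ and $s,s'\in J$ with $\langle v_\lambda-v_{\lambda'},v_s-v_{s'}\rangle\ne0$.
\end{lemma}
\begin{proof}
Choose the vectors independently and uniformly. An affine subspace of dimension at most $2K$ projects injectively to some $2K$ coordinates, so it contains at most $Q^{2K}$ points of $[Q]^{4K}$. Hence, for a fixed sequence of $T$ distinct indices, the last $2K+2$ vectors lie in the affine hull of the first $2K+1$ with probability at most $Q^{-2K(2K+2)}$. Since $M^TQ^{-2K(2K+2)}=Q^{-K}<1$, there is a choice in which the vectors with any $T$ distinct indices have an affine hull of dimension at least $2K+1$. The differences within $I$ and the differences within $J$ then span two subspaces of $\R^{4K}$ of dimension at least $2K+1$, and these cannot be orthogonal.
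\end{proof}

We call the elements of $[M]$ \emph{types}, those of $[S]$ \emph{colors}, and those of $[L]$ \emph{levels}. The levels are divided into $B$ consecutive \emph{stages} of $2S$ levels each. To a type $\lambda$ and a color $s$ we assign the stage
\[\varphi(\lambda,s)=\langle v_\lambda,v_s\rangle\in[B].\]

\subsection{Grids, colors, and types}
Let $\delta_l=(32SM)^{-(l-1)}$ for $l\in[L+1]$, and $r_b=\delta_{2S(b-1)+1}$ for $b\in[B+1]$. Thus $r_{b+1}\le\delta_{l+1}<\delta_l\le r_b$ for every level $l$ of stage $b$.

The grid $G(l,s)$ has as its \emph{walls} the hyperplanes $y_j=\delta_l(z+s/S)$, for $j\in[m]$ and $z\in\ZZ$. Its \emph{cells} are the open cubes of side $\delta_l$ between the walls. The \emph{clearance} $c(y;l,s)$ of a point $y$ is its distance to the walls of $G(l,s)$, divided by $4\delta_{l+1}$. It has two properties.
\begin{enumerate}
\item[(G1)] If $\|y-y'\|<4t\delta_{l+1}$, then $|c(y;l,s)-c(y';l,s)|<t$. If moreover $c(y;l,s)\ge t$, then $y$ and $y'$ lie in the same cell of $G(l,s)$.
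\item[(G2)] For every $y$ and $l$, at most $m$ colors $s$ have $c(y;l,s)<4M$.
\end{enumerate}
The first is immediate. For the second, $c(y;l,s)<4M$ means that $y$ is at distance less than $\delta_l/(2S)$ from a wall. In each coordinate the walls of all colors together are $\delta_l/S$ apart, so at most one of them is that close.

\begin{lemma}\label{lem-labels}
Every $y\in\R^m$ can be given a color $s(y)$ and a type $\lambda(y)$ such that:
\begin{enumerate}
\item[(a)] in every stage, at least $S$ levels $l$ have $c(y;l,s(y))\ge4M$;
\item[(b)] for all $l$ and $s$, the number $c(y;l,s)$ differs by at least $1/2$ from both $\lambda(y)$ and $2M+\lambda(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $(l,s)$ \emph{low} if $c(y;l,s)<4M$. By (G2), a stage has at most $2Sm$ low pairs. A color that violates (a) in this stage is in more than $S$ of them, so there are fewer than $2m$ such colors. Over all stages, fewer than $2mB=S$ colors are excluded.

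In (b), a pair that is not low excludes no type, and a low pair excludes at most one. By (G2) and~\eqref{eq-M}, there are at most $mL<M$ low pairs.
\end{proof}
From now on, $s(y)$ and $\lambda(y)$ are the smallest such color and type.

\subsection{The sets}
The \emph{piece} of a cell $F$ of $G(l,s)$ is the set
\[\{x\in F:\ s(x)=s\ \text{ and }\ c(x;l,s)>\lambda(x)\}.\]
For a point $y$ and an arbitrary type $\lambda$, we define sets $P_l(y,\lambda)$ by going through the levels in increasing order. At a level $l$ of stage $b$, a color $s$ is \emph{eligible} if it has not been served yet,
\[\varphi(\lambda,s)=b,\qquad\text{and}\qquad c(y;l,s)>2M+\lambda.\]
If no color is eligible, then $P_l(y,\lambda)=\emptyset$. Otherwise the smallest eligible color $s$ is \emph{served}, and $P_l(y,\lambda)$ is the piece of the cell of $G(l,s)$ containing $y$. Finally,
\[U_u=\bigcup_{l\in[L]}P_l(u,\lambda(u)).\]
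A color is served at most once, so the points of $U_u$ of any given color, if there are any, form a single piece.

\begin{lemma}\label{lem-capture}
Let $u,x\in\R^m$ and $b=\varphi(\lambda(u),s(x))$. If $x\in U_u$, then $\|x-u\|<r_b$. If $\|x-u\|<4r_{b+1}$, then $x\in U_u$.
\end{lemma}
\begin{proof}
Let $s=s(x)$. This color can be served only in stage $b$, whose cells have side at most $r_b$. This gives the first claim.

Suppose that $\|x-u\|<4r_{b+1}$, so that (G1) applies with $t=1$ at all levels of stage $b$. By Lemma~\ref{lem-labels}(a), at least $S$ of these levels have
$c(u;l,s)>4M-1\ge2M+\lambda(u)$.
If $s$ were never served, it would be eligible at all of them, and $S$ distinct other colors would be served. There are only $S-1$ other colors. So $s$ is served at some level $l$ of stage $b$, where $c(u;l,s)>2M+1$. By (G1), $x$ lies in the cell of $u$ and $c(x;l,s)>2M\ge\lambda(x)$. Hence $x\in P_l(u,\lambda(u))$.
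\end{proof}

Lemma~\ref{lem-capture} proves part~(1) of Theorem~\ref{th-cover} with $\rho=r_{B+1}=(32SM)^{-L}$. The bound on $\rho$ holds because $L=64K^2mQ^4=O_K(m^{1+8/(K-4)})$ and $\log(32SM)=O_K(\log(2m))$. Part~(2) is proved in Appendix~\ref{sec-cover-proofs}.

\section{Applications}\label{sec-applications}

\subsection{Disambiguations}
The next lemma is one direction of Theorem~1 in~\cite{CMW}, with the size of the domain recorded.

\begin{lemma}\label{lem-net}
If $\D$ disambiguates $\LL_{n,\varepsilon}$, then there is $X\subseteq\Sph^n$ with $|X|\le(8/\varepsilon)^{n+1}$ and $\sd_\simp(\D|_X)\ge n$.
\end{lemma}
\begin{proof}
Let $X$ be a maximal set with pairwise angles greater than $\varepsilon/2$. Its Euclidean distances are at least $\varepsilon/\pi$, so comparing volumes gives $|X|\le(1+2\pi/\varepsilon)^{n+1}\le(8/\varepsilon)^{n+1}$.

Take an antipodally symmetric triangulation of $\Sph^n$ whose simplices have diameter at most $\varepsilon/2$. From each pair of opposite vertices choose one, $w$, and a point $x_w\in X$ within $\varepsilon/2$ of it. Send $w$ to $(x_w,+)$ and $-w$ to $(x_w,-)$. Let $u$ be a vertex of a simplex. In the image of this simplex, all positive examples are within $\varepsilon$ of $u$, and all negative ones are within $\varepsilon$ of $-u$. So the image is realizable by $\D$. Its flip is the image of the opposite simplex, and is realizable too. We have thus defined an equivariant simplicial map to $\Delta^\ant_{\D|_X}$.
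\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Apply Theorem~\ref{th-cover} with $m=n+1$ and $K=\lceil16/\eta\rceil+4$. Then $\log(1/\rho)=O_\eta(n^{1+\eta/2}\log n)$, so $\varepsilon=2^{-n^{1+\eta}}<\rho/\sqrt m$ for large $n$. For $u,x\in\Sph^n$, let $h_u(x)=+$ if $\sqrt m\,x\in U_{\sqrt m\,u}$, and $h_u(x)=-$ otherwise.

If $x$ is within angle $\varepsilon$ of $u$, then $\|\sqrt m\,x-\sqrt m\,u\|<\rho$, and $h_u(x)=+$. Conversely, if $h_u(x)=+$, then the Euclidean distance between $x$ and $u$ is less than $1$, so $x$ is not within angle $\varepsilon$ of $-u$. Thus $\D=\{h_u:u\in\Sph^n\}$ disambiguates $\LL_{n,\varepsilon}$.

If $\D$ shatters $k$ points, then $2^k\le(k+1)^{32K+16}$. Hence $\VC(\D)=O(K\log K)$, and by~\eqref{eq-assouad} the dimension $\VC^{*\an}(\D)$ is also bounded in terms of $\eta$. Neither dimension grows under restriction. Lemma~\ref{lem-net} therefore gives the required class, on a domain $X$ with $\log|X|\le(n+1)(n^{1+\eta}+3)\le2n^{2+\eta}$ for large $n$.
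\end{proof}

\subsection{Growth with the domain, and list replicability}
\begin{proof}[Proof of Corollary~\ref{cor-growth}]
Let $n=\lceil(\log N)^{1/2-\eta}\rceil$. Since $(1/2-\eta)(2+\eta)<1$, we have $2n^{2+\eta}\le\log N$ for large $N$, and Theorem~\ref{th-main} gives the first inequality. The other two follow from the facts about $\LR$ in Section~\ref{sec-prelim}, together with $|\H|\le(N+1)^d$.
\end{proof}

A finite extremal class $\mathcal E$ has $\sd(\mathcal E)\le2\VC(\mathcal E)-1$~\cite[Section~4.2]{CMW}. So every extremal class containing the class from this proof has VC dimension at least $\frac12(\log N)^{1/2-\eta}$.

\subsection{Classes of bounded Helly number}
Let $\H$ be a class on a finite domain. For a realizable set $\sigma$ of examples and a set $W$ of examples disjoint from it, define the complex
\[\Lambda(\sigma,W)=\{\tau\subseteq W:\ \sigma\cup\tau\text{ is realizable}\}.\]
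These are the induced subcomplexes of the links of $\Delta_\H$. The following bound is proved in Appendix~\ref{sec-helly-proofs}.

\begin{proposition}\label{prop-leray}
Let $a,b\ge1$ and $\kappa,N\ge2$. Suppose that $\H$ is a class on $N$ points with $\VC\le a$, $\VC^*\le b$, and Helly number at most $\kappa$. If $\rH_t(\Lambda(\sigma,W))\ne0$ over some field, then $t\le C'\kappa ab\log(\kappa\log N)$, where $C'$ is an absolute constant.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th-helly}]
We work over $\mathbb F_2$. By Proposition~\ref{prop-leray} with $\sigma=\emptyset$, both $\Delta_\H$ and $-\Delta_\H$ are $\ell$-Leray for some positive integer $\ell=O(\kappa ab\log(\kappa\log N))$. By Theorem~\ref{th-km}, the complex $Y=\Delta^\ant_\H$ has $H^i(Y)=0$ for $i\ge2\ell$.

Let $\overline Y$ be the quotient of $Y$ by the label flip, and let $w\in H^1(\overline Y)$ be the class of the double cover $Y\to\overline Y$. The exact Gysin sequence
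\[H^i(Y)\longrightarrow H^i(\overline Y)\xrightarrow{\ \smile w\ }H^{i+1}(\overline Y)\]
shows that multiplication by $w$ is injective in all degrees $i\ge2\ell$. Since $\overline Y$ has finite dimension, $H^i(\overline Y)=0$ in these degrees. An equivariant map $\Sph^n\to Y$ induces a map $\mathbb{RP}^n\to\overline Y$ that pulls $w^n$ back to a nonzero class. Hence $n<2\ell$, which is the first statement.

For the second, apply the first to the restriction given by Lemma~\ref{lem-net}. Restriction increases none of $\VC$, $\VC^*$, and the Helly number. So $n\le C\kappa ab\log\bigl(\kappa(n+1)\log(8/\varepsilon)\bigr)$, and we rearrange.
\end{proof}

\appendix

\section{Proofs for covers}\label{sec-cover-proofs}

We prove part~(2) of Theorem~\ref{th-cover}. Throughout, $Z\subseteq\R^m$ is a fixed set of $k\ge1$ points.

\subsection{Two consequences of the choice of types}
First, an approximate location of $u$, together with its type, determines all the coarser pieces of $U_u$.

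\begin{lemma}\label{lem-stable}
If $\|u-p\|<\delta_{l^*}$, then $P_l(u,\lambda(u))=P_l(p,\lambda(u))$ for all $l<l^*$.
\end{lemma}
\begin{proof}
For $l<l^*$ we have $\|u-p\|<\delta_{l+1}$, so by (G1) the clearances of $u$ and $p$ at level $l$ differ by less than $1/4$. By Lemma~\ref{lem-labels}(b) for $u$, we get that $c(u;l,s)>2M+\lambda(u)$ if and only if $c(p;l,s)>2M+\lambda(u)$. By induction on $l$, the two runs serve the same color, or none, at each level $l<l^*$. When a color is served, (G1) puts $u$ and $p$ in the same cell of its grid.
\end{proof}

Second, although there are many levels, the pieces of all levels together have few traces.

\begin{lemma}\label{lem-pieces}
The pieces of all the grids, together with the empty set, have at most $(k+1)^3$ traces on $Z$.
\end{lemma}
\begin{proof}
Fix $p\in Z$ and let $s=s(p)$. At each level at most one piece contains $p$, and it comes from $G(l,s)$. There are at most $k$ levels $l$ for which some $x\in Z$ has $\delta_{l+1}\le\|x-p\|<\delta_l$. They contribute at most $k$ traces.

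Let $l$ be any other level, and let $P\ni p$ be a piece of $G(l,s)$. We claim that
\begin{equation}\label{eq-piece}
P\cap Z=\{x\in Z:\ s(x)=s,\ \ \|x-p\|<\delta_{l+1},\ \ \lambda(x)<c(p;l,s)\}.
\end{equation}
Every $x\in P\cap Z$ has $\|x-p\|<\delta_l$, and hence $\|x-p\|<\delta_{l+1}$ by the choice of $l$. Now take any $x\in Z$ of color $s$ with $\|x-p\|<\delta_{l+1}$. Since $c(p;l,s)>\lambda(p)\ge1$, (G1) shows that $x$ is in the cell of $p$ and that $|c(x;l,s)-c(p;l,s)|<1/4$. By Lemma~\ref{lem-labels}(b) for $x$, we have $c(x;l,s)>\lambda(x)$ if and only if $c(p;l,s)>\lambda(x)$. This proves~\eqref{eq-piece}.

As $l$ varies, each of the two inequalities in~\eqref{eq-piece} selects a member of a fixed chain of nonempty subsets of $Z$. So these levels contribute at most $k^2$ traces. Summing over $p$ and adding the empty trace gives at most $1+k(k+k^2)\le(k+1)^3$.
\end{proof}

\subsection{Counting the traces}
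\begin{proof}[Proof of Theorem~\ref{th-cover}(2)]
Suppose that $U_u\cap Z\ne\emptyset$, and write $\lambda=\lambda(u)$. Let $l^*$ be the last level for which $P_{l^*}(u,\lambda)$ meets $Z$. Choose a point $p$ of this intersection, and call it the \emph{anchor} of $u$. The stage of $l^*$ is $b^*=\varphi(\lambda,s(p))$, and
\[\|u-p\|<\delta_{l^*}\le r_{b^*}.\]
We fix $p\in Z$ and count the traces $U_u\cap Z$ over all $u$ with anchor $p$.

\medskip\noindent\emph{Membership is decided up to ties.}
For $x\in Z$, let $b(x)$ be the largest $b\in[B]$ with $\|x-p\|<2r_b$, or $0$ if there is none. This number does not depend on $u$. We claim that, for $x\in Z$,
\begin{equation}\label{eq-sandwich}
\varphi(\lambda,s(x))<\min\{b(x),b^*\}\ \Longrightarrow\ x\in U_u\ \Longrightarrow\ \varphi(\lambda,s(x))\le\min\{b(x),b^*\}.
\end{equation}
Let $b=\varphi(\lambda,s(x))$. If $b<\min\{b(x),b^*\}$, then $\|x-u\|<2r_{b(x)}+r_{b^*}\le3r_{b+1}$, and $x\in U_u$ by Lemma~\ref{lem-capture}. If $x\in U_u$, then $x\in P_l(u,\lambda)$ for a level $l\le l^*$ of stage $b$. So $b\le b^*$, and $\|x-p\|<r_b+r_{b^*}\le2r_b$, that is, $b\le b(x)$.

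\medskip\noindent\emph{Few types have many ties.}
Call a color \emph{tied} for $\lambda$ if it is the color of some $x\in Z$ satisfying one of the equations
\begin{equation}\label{eq-ties}
\varphi(\lambda,s(x))=b(x)\qquad\text{or}\qquad\varphi(\lambda,s(x))=\varphi(\lambda,s(p)).
\end{equation}
Call $\lambda$ \emph{crowded} if at least $2T-1$ colors are tied for it. In that case there are $T$ points of $Z$, of distinct colors, that all satisfy the same one of the two equations. There are at most $2k^T$ ways to choose these points and the equation.

Fix such a choice, let $J$ be the set of the $T$ colors, and let $I$ be the set of all types for which the chosen equation holds at all the chosen points. For $\lambda,\lambda'\in I$ and $s,s'\in J$, the first equation in~\eqref{eq-ties} gives $\langle v_\lambda-v_{\lambda'},v_s\rangle=0$, and the second gives $\langle v_\lambda,v_s-v_{s'}\rangle=0$. In both cases $\langle v_\lambda-v_{\lambda'},v_s-v_{s'}\rangle=0$, so $|I|<T$ by Lemma~\ref{lem-evasive}. Therefore at most $2Tk^T\le(k+1)^{2T}$ types are crowded.

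\medskip\noindent\emph{Crowded types.}
By Lemma~\ref{lem-stable} and the choice of $l^*$,
\[U_u\cap Z=\Bigl(Z\cap\bigcup_{l<l^*}P_l(p,\lambda)\Bigr)\cup\bigl(Z\cap P_{l^*}(u,\lambda)\bigr).\]
For fixed $p$ and $\lambda$, the first term grows with $l^*$, so it takes at most $k+1$ values. The second takes at most $(k+1)^3$ values by Lemma~\ref{lem-pieces}. The crowded types thus contribute at most $(k+1)^{2T+4}=(k+1)^{8K+10}$ traces.

\medskip\noindent\emph{The other types.}
Let
\[A=\{x\in Z:\langle v_\lambda,v_{s(x)}\rangle<b(x)\}\cap\{x\in Z:\langle v_\lambda,v_{s(x)}-v_{s(p)}\rangle<0\}.\]
By~\eqref{eq-sandwich}, $A\subseteq U_u$, and every other point of $U_u\cap Z$ has a tied color. So if $\lambda$ is not crowded, then $U_u\cap Z$ is the union of $A$ and the traces of at most $2T-2$ pieces.

The two sets whose intersection is $A$ are cut out by open homogeneous halfspaces from the vectors $(v_{s(x)},b(x))\in\R^{4K+1}$ and $v_{s(x)}-v_{s(p)}\in\R^{4K}$, respectively. These vectors do not depend on $u$, so $A$ takes at most $(k+1)^{8K+2}$ values. By Lemma~\ref{lem-pieces}, the types that are not crowded contribute at most $(k+1)^{8K+2+3(2T-2)}=(k+1)^{32K+14}$ traces.

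\medskip
Summing over the $k$ anchors and adding the empty trace, we obtain at most $1+2k(k+1)^{32K+14}\le(k+1)^{32K+16}$ traces.
\end{proof}

\section{Proofs for classes of bounded Helly number}\label{sec-helly-proofs}

Let $\H$ be as in Proposition~\ref{prop-leray}. By~\eqref{eq-assouad}, we may assume that $a\le2^{b+1}$.

The proof alternates between shrinking the vertex set and passing to a link. This is a standard way of obtaining logarithmic bounds; see, for example, Dao, Huneke, and Schweig~\cite{DHS}. We gain a second logarithm by choosing the vertices with the reweighting method of Chazelle and Welzl~\cite{CW}. The Helly number was combined with Haussler's theorem, for a different purpose, by Moran and Yehudayoff~\cite{MY}.

\subsection{Links and errors}
We write $\sigma+v$ and $W-v$ for adding and removing an example.

\begin{lemma}\label{lem-link}
Let $v\in W$. If $\rH_t(\Lambda(\sigma,W))\ne0$ and $\rH_t(\Lambda(\sigma,W-v))=0$, then $\sigma+v$ is realizable and $\rH_{t-1}(\Lambda(\sigma+v,W-v))\ne0$.
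\end{lemma}
\begin{proof}
The two complexes in the assumption differ, so $v$ is a vertex of the first. Its link is $\Lambda(\sigma+v,W-v)$, and the Mayer--Vietoris sequence
\[\rH_t(\Lambda(\sigma,W-v))\to\rH_t(\Lambda(\sigma,W))\to\rH_{t-1}(\Lambda(\sigma+v,W-v))\]
is exact.
\end{proof}

The Helly number enters only through the following observation.
\begin{quote}
$(*)$ If a random concept is always consistent with $\sigma$, and errs on each example of $\tau$ with probability less than $1/\kappa$, then $\sigma\cup\tau$ is realizable.
\end{quote}
Indeed, by the union bound, every subset of $\sigma\cup\tau$ of size at most $\kappa$ is realizable.

\begin{lemma}\label{lem-spread}
If $\Lambda(\sigma,W)$ has nonzero reduced homology, then some distribution on the concepts consistent with $\sigma$ errs on every $v\in W$ with probability at least $1/\kappa$.
\end{lemma}
\begin{proof}
In the simplex of such distributions, let $O_v$ consist of those that err on $v$ with probability less than $1/\kappa$. These sets are relatively open and convex. Their nerve is $\Lambda(\sigma,W)$: one inclusion is $(*)$, and the other is witnessed by point masses. The nerve is not contractible, so the sets do not cover the simplex.
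\end{proof}

\begin{lemma}\label{lem-log}
If $\rH_t(\Lambda(\sigma,W))\ne0$, then $t+1\le\kappa a\ln(|W|+1)$.
\end{lemma}
\begin{proof}
Let $E(\sigma,W)\le(|W|+1)^a$ be the number of error patterns on $W$ of the concepts consistent with $\sigma$. We show that $t+1\le\kappa\ln E(\sigma,W)$ by induction on $t$. The case $t=-1$ is trivial.

Let $t\ge0$. Shrinking $W$ does not increase $E$, so we may assume that $W$ is minimal with $\rH_t\ne0$. The complex is not a full simplex, so $\sigma\cup W$ is not realizable. By $(*)$, some $v\in W$ is an error in at least a $1/\kappa$ fraction of the patterns. Then $E(\sigma+v,W-v)\le e^{-1/\kappa}E(\sigma,W)$. Lemma~\ref{lem-link} and the induction hypothesis give $t\le\kappa\ln E(\sigma,W)-1$.
\end{proof}

A concept \emph{separates} two examples if it errs on exactly one of them.

\begin{lemma}\label{lem-twins}
Fix a distribution on $\H$ and $0<\gamma\le1$. Any set of more than $(60/\gamma)^b$ examples contains two distinct examples that a random concept separates with probability at most $\gamma$.
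\end{lemma}
\begin{proof}
Suppose it does not. Apply Theorem~\ref{th-haussler} to the dual class, once for each label. This bounds the number of examples by $2e(b+1)(2e/\gamma)^b\le(8e^2/\gamma)^b\le(60/\gamma)^b$, a contradiction.
\end{proof}

\subsection{The doubly logarithmic bound}
\begin{proof}[Proof of Proposition~\ref{prop-leray}]
Let $R_0=(120\kappa)^{2b}$ and $R_{j+1}=R_j^2$. We construct pairwise disjoint sets of examples $\sigma_i,A_i,W_i$ such that
\begin{equation}\label{eq-invariant}
\rH_{t-i}\bigl(\Lambda(\sigma_i,A_i\cup W_i)\bigr)\ne0,
\end{equation}
and $W_i$ is inclusion-minimal with this property for the given $\sigma_i$ and $A_i$. We start with $\sigma_0=\sigma$, $A_0=\emptyset$, and a minimal $W_0\subseteq W$.

If $|W_i|\le R_0$, we stop. Otherwise we choose two distinct examples $v_i,v_i'\in W_i$ by the rule below, and put $\sigma_{i+1}=\sigma_i+v_i$ and $A_{i+1}=A_i+v_i'$. By minimality, Lemma~\ref{lem-link} applies to $v_i$. It shows that~\eqref{eq-invariant} holds for $i+1$ with $W_i-v_i-v_i'$ in place of $W_{i+1}$, and we let $W_{i+1}$ be a minimal subset for which it still holds. Note that the examples $v_i'$ are never discarded. Let $q$ be the total number of steps.

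\medskip\noindent\emph{The choice of pairs.}
Step $i$ belongs to \emph{phase} $j$ if $R_j<|W_i|\le R_j^2$. The sets $W_i$ decrease and have at most $2N$ elements. So each phase consists of consecutive steps, and the number of phases is at most $J=2+\log\log N$.

Consider phase $j$, and put $\mu=R_j^{1/(2b)}\ge120\kappa$. At its first step, choose one representative concept for each error pattern on the current $W_i$. There are at most $(R_j^2+1)^a\le R_j^{3a}=\mu^{6ab}$ representatives, and we give each of them weight $1$. At each step of the phase, apply Lemma~\ref{lem-twins} to $W_i$, with the distribution proportional to the weights and with $\gamma=60/\mu^2$. This is allowed, as $(60/\gamma)^b=R_j<|W_i|$. Let $v_i,v_i'$ be the resulting pair, and multiply by $\mu$ the weight of every representative that separates it.

One step multiplies the total weight by at most $1+\mu\gamma\le1+1/(2\kappa)\le\mu^{1/(2\kappa)}$. So if the phase has $q_j$ steps, no representative separates more than $6ab+q_j/(2\kappa)$ of its pairs. The same then holds for every concept. Summing over the phases, every concept separates at most $6abJ+q/(2\kappa)$ of all the pairs.

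\medskip\noindent\emph{The number of steps.}
Apply Lemma~\ref{lem-spread} to~\eqref{eq-invariant} with $i=q$. By averaging, some concept is consistent with all the $v_i$ and errs on at least $q/\kappa$ of the $v_i'$. It separates at least $q/\kappa$ pairs. Hence $q/\kappa\le6abJ+q/(2\kappa)$, that is,
\[q\le12\kappa abJ.\]
Finally, $|A_q\cup W_q|\le q+R_0$, so Lemma~\ref{lem-log} gives
\[t\le q+\kappa a\ln(R_0+q+1)\le q+2\kappa ab\ln(120\kappa)+\kappa a\ln(q+2).\]
Since $a\le2^{b+1}$, we have $\ln(q+2)=O(b+\log\kappa+J)$. Therefore $t=O(\kappa ab(\log\kappa+J))=O(\kappa ab\log(\kappa\log N))$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem{BCV} M.~Balko, J.~Cibulka, and P.~Valtr. Covering lattice points by subspaces and counting point-hyperplane incidences. arXiv:1703.04767, 2017.
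\bibitem{BHHLT} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak. Borsuk-Ulam and replicable learning of large-margin halfspaces. arXiv preprint, 2025.
\bibitem{BKT} R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.
\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{CW} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4:467--489, 1989.
\bibitem{CMW} B.~Chornomaz, S.~Moran, and T.~Waknine. Spherical dimension. arXiv preprint, March 2025.
\bibitem{DHS} H.~Dao, C.~Huneke, and J.~Schweig. Bounds on the regularity and projective dimension of ideals associated to graphs. \emph{J. Algebraic Combin.}, 38:37--55, 2013.
\bibitem{FHV} F.~Frick, K.~Hosseini, and A.~Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
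\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.
\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem{KM} G.~Kalai and R.~Meshulam. Intersections of Leray complexes and regularity of monomial ideals. \emph{J. Combin. Theory Ser. A}, 113:1586--1592, 2006.
\bibitem{MY} S.~Moran and A.~Yehudayoff. On weak $\epsilon$-nets and the Radon number. arXiv:1707.05381, 2017.
\bibitem{Ostrand} P.~A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71:619--622, 1965.
\bibitem{ST} B.~Sudakov and I.~Tomon. Evasive sets, covering by subspaces, and point-hyperplane incidences. arXiv:2207.13077, 2022.
\bibitem{Zhang} G.~Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.
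\end{thebibliography}

\end{document}
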